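\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\epsilon}
\newcommand{\kw}{\mathsf d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ball}{ball}
\DeclareMathOperator{\softmax}{softmax}

\title{Learning Operators with Bounded Attention Values:\\
Sharp Feature Counts and a Phase Transition}
\author{Claude}
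\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention-based operator learning models predict an output function by averaging values, computed from the input, with weights that depend on the query location. Kissas et al.\ proved that such averages are universal, with no quantitative bound on the number of values or on their size. We determine how many values are needed for uniform accuracy $\eps$ when they may exceed the size of the outputs only by a fixed factor $B>1$. If the Kolmogorov widths of the output set are $O(n^{-\alpha})$, the worst-case number is $\Theta(\eps^{-1/\alpha})$ for $\alpha>1/2$, $\exp\Theta(\log^2(1/\eps))$ for $\alpha=1/2$, and $\exp\Theta(\eps^{2-1/\alpha})$ for $\alpha<1/2$. We also obtain the dependence on $B$, and for each $\alpha$ one operator attains these bounds at all small $\eps$. The transition persists for Lipschitz outputs on a cube of dimension $d_y\ge3$, where the exponent of $1/\eps$ jumps from $2$ to $d_y$. All counts remain unchanged under softmax normalization and kernel coupling.
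\end{abstract}

\section{Introduction}

Many surrogate models in computational science approximate an operator between two spaces of functions. A common design computes finitely many numbers from the input function and combines them with functions of the query location. Chen and Chen \cite{chen} proved that this design is universal, and it underlies the DeepONet of Lu \textit{et al.}\ \cite{lu}. In the LOCA model of Kissas \textit{et al.}\ \cite{loca}, the functions of the query form a probability distribution, so every prediction is an average of input-dependent \emph{values}.

The main theorem of that work \cite[Theorem 4.1]{loca} says that this normalization preserves universality. Its proof rewrites an expansion in $n$ basis functions as an average of $2n+1$ values by shrinking the basis functions and enlarging the coefficients. The resulting values can be far larger than the function they represent. Averaging then offers little stability, since a small error in the weights is multiplied by the size of the values. It is therefore natural to ask what universality costs when the values stay on the scale of the outputs.

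Later work has made operator approximation quantitative in several directions. Lanthaler \textit{et al.}\ \cite{lmk} and Seidman \textit{et al.}\ \cite{nomad} showed that linear decoders are limited by the best linear subspace for the outputs. Lanthaler and Stuart \cite{ls} proved lower bounds on parameter counts, and Calvello \textit{et al.}\ \cite{calvello} proved universality for continuum attention. Shi and Liao \cite{shi} and Yan \textit{et al.}\ \cite{yan} obtained rates from localized softmax partitions of unity. The construction in \cite{yan} has bounded values and uses $O(\eps^{-d_y/\beta})$ query anchors for $\beta$-H\"older outputs in dimension $d_y$. Thus subspace constructions adapt to the output set without controlling the values, while local constructions control the values but resolve the whole query domain.

We identify the width decay rates for which both advantages can always be obtained. Our results are the following.
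\begin{itemize}
\item \textbf{Sharp Feature Counts:} For output sets with widths $O(n^{-\alpha})$, bounding the values costs a constant factor when $\alpha>1/2$. The worst-case count is quasi-polynomial at $\alpha=1/2$, and exponential in a power of $1/\eps$ below it. In the last two cases we determine its logarithm up to constants, uniformly in the value bound.
\item \textbf{Regular Outputs:} For $\beta$-H\"older outputs with $d_y>2\beta$, the count $\eps^{-d_y/\beta}$ improves to $\eps^{-1/\alpha}$ when $\alpha>1/2$. When $\alpha<1/2$, it cannot be improved in the uniform norm.
\item \textbf{Nonlinear Values:} We give an attention construction whose values depend nonlinearly on the output function. It avoids a logarithmic loss in Barvinok's polytope approximation \cite{barvinok}, which linear values cannot avoid in general.
\item \textbf{Kernel Coupling:} The complete LOCA architecture attains exactly the same counts.
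\end{itemize}

Section \ref{sec:problem} defines the quantity under study, and Section \ref{sec:model} recalls the model. Section \ref{sec:theory} states the results, and Section \ref{sec:construction} describes the constructions. Section \ref{sec:related} relates them to earlier techniques, and Section \ref{sec:discussion} discusses their limits. Complete proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

Let $\cX\subset\R^{d_x}$, $\cY\subset\R^{d_y}$ and $\cU\subset C(\cX,\R^{d_u})$ be compact, and let $\cG:\cU\to C(\cY)$ be continuous. We regard $\cU$ as part of the specification of $\cG$. We treat scalar outputs. In LOCA each output channel has its own distribution, so for vector outputs with coordinatewise error the count is the maximum over the channels.

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $\Delta^N$ for the set of probability vectors in $\R^N$. The Kolmogorov widths of the output set, and the dimension needed for accuracy $\eps$, are
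\[
\kw_n(\cG)=\inf_{\substack{V\subset C(\cY)\\ \dim V\le n}}\ \sup_{u\in\cU}\dist(\cG(u),V),
\qquad n(\cG,\eps)=\min\{n:\kw_n(\cG)<\eps\}.
\]

\begin{definition}[Feature Count]
For $\eps>0$ and $0<B\le\infty$, let $N(\cG,\eps,B)$ be the least $N$ for which there are continuous maps $\varphi:\cY\to\Delta^N$ and $v:\cU\to\R^N$ such that $|v_i(u)|\le B$ for all $i,u$, and
\[
\sup_{u\in\cU}\sup_{y\in\cY}\Big|\cG(u)(y)-\sum_{i=1}^N\varphi_i(y)v_i(u)\Big|<\eps .
\]
\end{definition}

In this notation, \cite[Theorem 4.1]{loca} amounts to $N(\cG,\eps,\infty)<\infty$. Fix a constant $A>0$ throughout. For $\alpha>0$, let $\cW(\alpha)$ be the class of continuous operators with
\[
\sup_{u\in\cU}\|\cG(u)\|\le1,\qquad \kw_n(\cG)\le An^{-\alpha}\quad(n\ge1).
\]

\begin{problem}
Determine the worst-case growth of $N(\cG,\eps,B)$ over $\cG\in\cW(\alpha)$, as a function of the accuracy $\eps$ and the value bound $B>1$.
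\end{problem}

In all worst-case lower bounds we take $\cX=\cY=[0,1]^{d_y}$ and $d_u=1$.

\section{The Model: Coupled Attention with Bounded Values}\label{sec:model}

\subsection{Kernel-Coupled Attention}
A LOCA model \cite{loca} with $N$ features is specified by a score function $g:\cY\to\R^N$, a kernel $\kappa$ and an encoder $v:\cU\to\R^N$. Its prediction is
\begin{equation}\label{eq:loca}
\cF(u)(y)=\sum_{i=1}^N\softmax\big(T_\kappa g(y)\big)_i\,v_i(u),
\qquad T_\kappa g(y)=\int_\cY\kappa(y,y')g(y')\,dy'.
\end{equation}

\subsection{The Role of the Value Bound}
The integral in \eqref{eq:loca} is evaluated numerically, so the scores carry an error $h(y)\in\R^N$. The derivative of the prediction in the direction $h(y)$ is the covariance of $h_i(y)$ and $v_i(u)$ under the attention weights. If $|v_i(u)|\le B$, the prediction therefore changes by at most $B\max_i|h_i(y)|$, whatever the value of $N$. It also remains in $[-B,B]$ for arbitrary scores. Keeping $B$ fixed as $\eps\to0$ makes both guarantees uniform in the accuracy.

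\section{Theoretical Guarantees of Bounded Universality}\label{sec:theory}

We begin with an elementary baseline. It recovers the universality theorem of \cite{loca}, with $n+1$ features in place of $2n+1$.

\begin{proposition}[Unbounded Values]\label{prop:unbounded}
Every continuous operator satisfies
\[
n(\cG,\eps)\le N(\cG,\eps,\infty)\le n(\cG,\eps)+1 .
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:basic}.\end{proof}

With unbounded values, $O(\eps^{-1/\alpha})$ features thus suffice on $\cW(\alpha)$ for every $\alpha$. Our main theorem shows that a value bound separates three regimes. For $\alpha\le1/2$ put
\[
\Gamma_\alpha(\eps)=
\begin{cases}
\eps^{1-1/(2\alpha)},&\alpha<1/2,\\
\log(1/\eps),&\alpha=1/2.
\end{cases}
\]

\begin{theorem}[Sharp Cost of Normalization]\label{thm:main}
Let $\alpha,\delta>0$. There are $c,C,\eps_0>0$, depending only on $\alpha,\delta,A$, such that for all $\cG\in\cW(\alpha)$, $0<\eps<\eps_0$ and $B\ge1+\delta$,
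\begin{align}
N(\cG,\eps,B)&\le C\,\eps^{-1/\alpha} &&\text{if }\alpha>1/2,\label{eq:fast}\\
\log N(\cG,\eps,B)&\le C\Big(\log\frac1\eps+\frac{\Gamma_\alpha(\eps)^2}{B^2}\Big)&&\text{if }\alpha\le1/2.\label{eq:slow}
\end{align}
Conversely, for each $d_y\ge1$ there is an operator $\cG_\alpha\in\cW(\alpha)$ that satisfies the reverse inequality, with $c$ in place of $C$, for all these $\eps$ and $B$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper} for the upper bounds and Appendix \ref{app:lower} for the lower bounds.\end{proof}

The proof of \eqref{eq:fast} does not require a power law. It shows that if the outputs are bounded by $1$ and $\sum_n\kw_n(\cG)/\sqrt n<\infty$, then for every $B>1$ there is $N_0$ such that
\begin{equation}\label{eq:summable}
N(\cG,\eps,B)\le N_0+64\,n(\cG,\eps)\qquad\text{for all }\eps>0 .
\end{equation}
Below the threshold one may instead insist on the count $O(\eps^{-1/\alpha})$. The values must then grow like $\Gamma_\alpha(\eps)$ in the worst case.

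\begin{proposition}[Value Growth at the Optimal Count]\label{prop:growth}
Let $\alpha<1/2$. There are $c,C>0$, depending only on $\alpha,A$, with the following properties for small $\eps$. Every $\cG\in\cW(\alpha)$ satisfies
$N(\cG,\eps,C\Gamma_\alpha(\eps))\le C\eps^{-1/\alpha}$.
If $B\ge1$, $\lambda\ge2$ and $N(\cG_\alpha,\eps,B)\le\lambda\eps^{-1/\alpha}$, then
$B\ge c\,\Gamma_\alpha(\eps)/\sqrt{\log\lambda}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:growth}.\end{proof}

The outputs of $\cG_\alpha$ are rough, but the transition also occurs for regular outputs. Let $\cY=[0,1]^{d_y}$ and $0<\beta\le1$. Denote by $\cH(\alpha,\beta)$ the class of operators in $\cW(\alpha)$ all of whose outputs satisfy $|f(y)-f(y')|\le|y-y'|^\beta$.

\begin{theorem}[Phase Transition for H\"older Outputs]\label{thm:holder}
Fix $1<B<\infty$ and suppose that $p=d_y/\beta>2$. Let $N^*(\eps)$ be the supremum of $N(\cG,\eps,B)$ over $\cH(\alpha,\beta)$. For small $\eps$,
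\begin{align*}
c\,\eps^{-1/\alpha}\le N^*(\eps)&\le C\eps^{-1/\alpha}&&\text{if }\alpha>1/2,\\
\eps^{-p}e^{-C\sqrt{\log(1/\eps)}}\le N^*(\eps)&\le C\eps^{-p}&&\text{if }\alpha=1/2,\\
c\,\eps^{-p}\le N^*(\eps)&\le C\eps^{-p}&&\text{if }\alpha<1/2.
\end{align*}
If $\alpha=1/2$ and $p>4$, then also $N^*(\eps)\le\eps^{-p}e^{-c\sqrt{\log(1/\eps)}}$. The constants $c,C>0$ depend only on $\alpha,\beta,d_y,A,B$.
\end{theorem}
\begin{proof}See Appendix \ref{app:holder}.\end{proof}

For example, take Lipschitz outputs depending on time and two space variables. The exponent of $1/\eps$ is smaller than $2$ for every $\alpha>1/2$, and it equals $3$ for every $\alpha\le1/2$. Table \ref{tab:summary} collects the rates.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&$\alpha<1/2$&$\alpha=1/2$&$\alpha>1/2$\\
\midrule
$\cW(\alpha)$, $B=\infty$&$\Theta(\eps^{-1/\alpha})$&$\Theta(\eps^{-2})$&$\Theta(\eps^{-1/\alpha})$\\
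$\cW(\alpha)$, fixed $B>1$&$\exp\Theta(\eps^{2-1/\alpha})$&$\exp\Theta(\log^2(1/\eps))$&$\Theta(\eps^{-1/\alpha})$\\
$\cH(\alpha,\beta)$, fixed $B>1$&$\Theta(\eps^{-p})$&$\eps^{-p+o(1)}$&$\Theta(\eps^{-1/\alpha})$\\
\bottomrule
\end{tabular}
\caption{(Feature Counts) Worst-case number of features for accuracy $\eps$, with $p=d_y/\beta>2$.}
\label{tab:summary}
\end{table}

Finally, we pass from arbitrary weights to the architecture \eqref{eq:loca}. Sufficient conditions for the assumptions on the kernel and the encoder are given in \cite[Propositions 4.2 and 4.3]{loca}.

\begin{proposition}[Kernel Coupling Preserves the Feature Count]\label{prop:loca}
Suppose that every nonempty relatively open subset of $\cY$ has positive Lebesgue measure. Let $\kappa$ be continuous and universal, meaning that the functions $\kappa(\cdot,y')$ span a dense subspace of $C(\cY)$. Suppose that, for every $N$, the available scores are dense in $C(\cY,\R^N)$ and the available encoders are dense in $C(\cU,\R^N)$. Then $N(\cG,\eps,B)$ is the least number of features of a model \eqref{eq:loca} with uniform error below $\eps$ and values bounded by $B$ on $\cU$.
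\end{proposition}
\begin{proof}See Appendix \ref{app:loca}.\end{proof}

\section{Construction Aspects}\label{sec:construction}

\subsection{Sharing Attention Between Scales}
We split an output into blocks of dimension about $2^j$ and amplitude about $2^{-\alpha j}$. Each block receives a share of the attention mass, and with the right shares the value bounds of the blocks add. The unit ball of an $n$-dimensional space can be reproduced with $O(n)$ features and values of size $O(\sqrt n)$. The total value bound is therefore governed by $\sum_j2^{(1/2-\alpha)j}$, which converges exactly when $\alpha>1/2$.

\subsection{Gaussian Keys and Nonlinear Values}
When this series diverges, we spend more features to reduce the values. On a block of dimension $n$ we write $f(y)=\langle b(f),x(y)\rangle$ in John's position and draw Gaussian keys $z_i$. Up to truncation and rounding to a net, the weights and values are
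\[
\varphi_i(y)\propto\exp\big(\langle x(y),z_i\rangle/\sigma\big),\qquad
v_i(f)=\sigma\,\psi(\langle b(f),z_i\rangle),\qquad \sigma=\sqrt{n/k}.
\]
The number of keys is $e^k$ times a polynomial factor. Simply clipping $\psi(t)=t$ in the far tail would lose a logarithm. We use instead a function $\psi$ bounded by $3\sqrt D$ whose Hermite coefficients up to degree $D$ agree with those of the identity. The degree $D$ varies with the scale, and its effect on the total value bound is a constant factor, even at $\alpha=1/2$.

\section{Connections to Existing Methods}\label{sec:related}

\subsection{Approximation by Polytopes}
Exact reproduction of a subspace with \emph{linear} values is equivalent to approximating its dual unit ball by a polytope. Barvinok \cite{barvinok} proved that, in dimension $n$, $N$ vertices achieve a factor of order $\sqrt{(n/\log N)\log(n/\log N)}$ for $8n\le N\le e^{cn}$. We use his estimate for $N=8n$, which rests on John's theorem and on the sparsification theorem of Batson \textit{et al.}\ \cite{bss}. Inserting his general estimate into our decomposition would lose a factor $\log(1/\eps)$ in \eqref{eq:slow} for fixed $B$.

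Eisenbrand \textit{et al.}\ \cite[Remark 5.5]{errs} showed that some symmetric bodies require a factor $\Omega(\sqrt n)$ for any fixed polynomial number of vertices. In contrast, Lemma \ref{lem:gauss} gives values of size $O(\sqrt{n/\log n})$, error $1/2$, and polynomially many features. Linear values with error $1/2$ would satisfy $\|f\|\le2\max_i|v_i(f)|$ and so produce such a polytope. The nonlinearity in that lemma is therefore necessary.

Our lower bounds reduce nonlinear values to a Euclidean polytope problem. We then use classical tools: mean width, Maurey's empirical method \cite{maurey} in the manner of Carl and Pajor \cite{cp}, and union bounds over random configurations, as used by Litvak \textit{et al.}\ \cite{lrt} following Gluskin.

\subsection{Constrained Widths and Sampling}
DeVore \textit{et al.}\ \cite{dpsw} studied widths in which the approximant must lie in a prescribed set. Our constraint is placed on the weights and coefficients that represent it. Krieg \textit{et al.}\ \cite{kpuu} compared sampling recovery in the uniform norm with Kolmogorov widths. A factor $\sqrt n$ appears there in the error, whereas here it appears in the size of the values.

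\subsection{One-Way Communication}
An attention average can be read as a protocol: the holder of $y$ sends an index $i\sim\varphi(y)$, and the holder of $f$ reports $v_i(f)$. Inner product protocols in general norms were studied by Andoni \textit{et al.}\ \cite{abf}, and Gaussian shifts were used to compress inner products by Alon and Klartag \cite{ak}. Our choice of keys combines importance sampling \cite{cd} with Newman's method for removing shared randomness \cite{newman}. The operator $\cG_\alpha$ is a multiscale version of the standard index problem. The additional work here is to make the reported value bounded and nearly unbiased at all scales simultaneously.

\section{Discussion}\label{sec:discussion}

Normalization costs at most one feature when the values are free. When they are bounded, the worst-case cost changes abruptly at the width decay $n^{-1/2}$. The lower bounds hold for all weights that depend only on the query, so a different kernel or score network cannot circumvent them. They do not cover attention weights that also depend on the input.

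The results count features. They do not bound the sizes of the score and encoder networks or the cost of training, and the hard operators are built for the proofs. It would be useful to know which solution operators of differential equations show the same behavior. We also leave open the endpoint $B=1$, the optimal constants in \eqref{eq:slow}, and the exact subpolynomial factor in Theorem \ref{thm:holder} when $\alpha=1/2$ and $2<p\le4$.

\appendix

\section{Nomenclature}

\begin{center}
\begin{tabular}{rl}
\toprule
$[n]$&The integers from $1$ to $n$.\\
$\ball(E)$&Closed unit ball of a subspace $E\subset C(\cY)$.\\
$\kw_n(\cG)$&Kolmogorov width of the output set.\\
$N(\cG,\eps,B)$&Feature count at accuracy $\eps$ with value bound $B$.\\
$c,\ C$&Positive constants, which may change between occurrences.\\
$a\asymp b$&$cb\le a\le Cb$.\\
\bottomrule
\end{tabular}
\end{center}
Constants depend only on the parameters allowed in the statement being proved. Logarithms are natural. We often use the volume bound: any subset of the unit ball of an $n$-dimensional normed space contains a $\theta$-net of at most $(1+2/\theta)^n$ points.

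\section{Basic Lemmas and Proof of Proposition \ref{prop:unbounded}}\label{app:basic}

We say that $S\subset C(\cY)$ has an \emph{$(N,B,\eta)$-representation} if, for some integer $N'\le N$, there are maps $\varphi:\cY\to\Delta^{N'}$ and $v:S\to\R^{N'}$ with
\[
|v_i(f)|\le B,\qquad |f(y)-\langle\varphi(y),v(f)\rangle|\le\eta
\qquad\text{for all }i,\ f\in S,\ y\in\cY .
\]
No continuity is required. In this case $wS$ has an $(N,wB,w\eta)$-representation for every $w>0$.

\begin{lemma}[Continuity]\label{lem:cont}
If $\cG(\cU)$ has an $(N,B,\eta)$-representation and $\eta<\eps$, then $N(\cG,\eps,B)\le N$.
\end{lemma}
\begin{proof}
The function $(u,y)\mapsto\cG(u)(y)$ is uniformly continuous on $\cU\times\cY$. Hence there are finite continuous partitions of unity $(\chi_a)$ on $\cU$ and $(\chi'_b)$ on $\cY$, and points $u_a,y_b$, such that
\[
|\cG(u)(y)-\cG(u_a)(y_b)|\le(\eps-\eta)/2\quad\text{whenever }\chi_a(u)\chi'_b(y)>0 .
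\]
Use the weights $\sum_b\chi'_b(y)\varphi(y_b)$ and the values $\sum_a\chi_a(u)v(\cG(u_a))$. They satisfy the constraints by convexity. By bilinearity their error is at most $(\eps+\eta)/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unbounded}]
All predictions lie in the span of $\varphi_1,\dots,\varphi_N$, which gives the lower bound. For the upper bound, let $n=n(\cG,\eps)$, and let $h_1,\dots,h_n$ be functions of norm one spanning a space $V$ with $\sup_u\dist(\cG(u),V)<\eps$. Set $\varphi_i=(1+h_i)/(2n)$ for $i\le n$ and $\varphi_{n+1}=1-\sum_{i\le n}\varphi_i$. These functions are nonnegative and sum to one. Their span contains $1$, and hence $V$. Now apply Lemma \ref{lem:cont}.
\end{proof}

\begin{lemma}[Sums]\label{lem:sum}
If finitely many sets $S_j$ have $(N_j,B_j,\eta_j)$-representations with $0<B_j<\infty$, then $\sum_jS_j$ has a $(\sum_jN_j,\sum_jB_j,\sum_j\eta_j)$-representation.
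\end{lemma}
\begin{proof}
Let $B=\sum_jB_j$, and choose a decomposition $f=\sum_jf_j$ of each element. Concatenate the weights $(B_j/B)\varphi^{(j)}(y)$ and the values $(B/B_j)v^{(j)}(f_j)$.
\end{proof}

\begin{lemma}[Linear Values]\label{lem:linear}
Let $\dim E\le n$ and $0<\theta<1$. Then $\ball(E)$ has
\begin{enumerate}
\item[(i)] a $((3/\theta)^n,(1-\theta)^{-1},0)$-representation;
\item[(ii)] an $(8n,3\sqrt n,0)$-representation.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that functionals $\ell_i$ of norm at most one satisfy $\|f\|\le B\max_i\ell_i(f)$ on $E$. By separation, the dual unit ball lies in $B\conv\{\ell_i\}$. In particular, evaluation at $y$ equals $B\sum_i\varphi_i(y)\ell_i$ for a probability vector $\varphi(y)$, and we may take $v_i=B\ell_i$.

For (i), take a $\theta$-net of the dual unit ball. For (ii), we use \cite[Lemma 3.1]{barvinok}: every compact $T\subset\R^n$ has a subset $T_0$ of at most $4n$ points such that $\max_T|\ell|\le3\sqrt n\max_{T_0}|\ell|$ for all linear $\ell$. Apply this to the set of point evaluations in $E^*$, and take the functionals in $T_0\cup(-T_0)$.
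\end{proof}

\section{Proof of Theorem \ref{thm:main}: Upper Bounds}\label{app:upper}

\subsection{Dyadic Decomposition and the Case $\alpha>1/2$}

Let $K\subset C(\cY)$ be bounded by $1$. For $m\le j\le J$, let $V_j$ be a subspace of dimension at most $2^j$ with $\dist(f,V_j)\le e_j$ for all $f\in K$. Telescoping best approximations shows that every $f\in K$ is within $e_J$ of an element of
\begin{equation}\label{eq:dyadic}
(1+e_m)\ball(V_m)+\sum_{j=m+1}^J(e_j+e_{j-1})\ball(E_j),
\end{equation}
where $E_j=V_j+V_{j-1}$ has dimension at most $2^{j+1}$. Apply Lemma \ref{lem:linear}(i) to the first term and Lemma \ref{lem:linear}(ii) to the others. By Lemma \ref{lem:sum}, $K$ has a representation with parameters
\begin{equation}\label{eq:linearrep}
\Big((3/\theta)^{2^m}+32\cdot2^J,\quad
\frac{1+e_m}{1-\theta}+3\sum_{j=m+1}^J2^{(j+1)/2}(e_j+e_{j-1}),\quad e_J\Big).
\end{equation}

Take $K=\cG(\cU)$ and suppose that $\sum_n\kw_n(\cG)/\sqrt n<\infty$. By monotonicity, $\sum_j2^{j/2}\kw_{2^j}(\cG)<\infty$. We may choose the spaces so that $0<e_j\le\kw_{2^j}(\cG)+2^{-j}$. Given $B>1$, fix $\theta$ small and $m$ large so that the second entry of \eqref{eq:linearrep} is at most $B$ for all $J$ and all such choices.

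Let $J\ge m$ be minimal with $2^J\ge n(\cG,\eps)$. We can then also require $e_J<\eps$. Since $2^J\le2^m+2n(\cG,\eps)$, Lemma \ref{lem:cont} gives \eqref{eq:summable}. For $\cG\in\cW(\alpha)$ with $\alpha>1/2$ and $B=1+\delta$, the numbers $m$ and $\theta$ can be chosen in terms of $\alpha,\delta,A$ alone. The feature count is nonincreasing in $B$, so \eqref{eq:fast} follows.

\subsection{A Bounded Substitute for the Identity}

Let $Z$ be a standard Gaussian variable. The next lemma is the dual form of an inequality of Markov--Bernstein type (compare \cite{freud}), which we derive from hypercontractivity.

\begin{lemma}\label{lem:psi}
For every integer $D\ge1$ there is a Borel function $\psi:\R\to\R$ such that $|\psi|\le3\sqrt D$ and
\[
|\E\psi(t+Z)-t|\le3|t|^{D+1}\qquad(|t|\le1).
\]
\end{lemma}
\begin{proof}
In this proof $\|\cdot\|_q$ is the Gaussian $L^q$ norm. A polynomial $Q$ of degree at most $D$ satisfies $\|Q\|_4\le3^{D/2}\|Q\|_2$ \cite[Chapter 5]{janson}. Together with $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, this gives $\|Q\|_2\le3^D\|Q\|_1$. Also $\E Z^{2D}=(2D-1)!!\le D^D$. By H\"older's inequality,
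\[
|\E ZQ(Z)|\le\|Z\|_{2D}\|Q\|_{2D/(2D-1)}
\le\sqrt D\,\|Q\|_1^{1-1/D}\|Q\|_2^{1/D}\le3\sqrt D\,\|Q\|_1 .
\]
The Hahn--Banach theorem now provides $\psi$ with $|\psi|\le3\sqrt D$ and $\E\psi(Z)Q(Z)=\E ZQ(Z)$ for all such $Q$.

Let $H_l$ be the monic Hermite polynomials, so that $\E H_l(Z)^2=l!$. Expanding the density of a Gaussian shift in $L^2$, we get
\[
\E\psi(t+Z)=\E\big[\psi(Z)e^{tZ-t^2/2}\big]
=t+\E\Big[\psi(Z)\sum_{l>D}\frac{t^l}{l!}H_l(Z)\Big].
\]
For $|t|\le1$, the last term is at most $3\sqrt D\,|t|^{D+1}(\sum_{l>D}1/l!)^{1/2}$ in absolute value. Finally, $\sum_{l>D}1/l!\le1/D$.
\end{proof}

\subsection{Attention with Gaussian Keys}

\begin{lemma}[Nonlinear Values]\label{lem:gauss}
Let $\dim E\le n$, $1\le k\le n$ and $0<\eta\le1$, and let $D\ge1$ be an integer. Put $B=3\sqrt{Dn/k}$. Then, with an absolute constant $C$, the set $\ball(E)$ has a representation with parameters
\[
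\big(Ce^knB^2\eta^{-3},\quad B,\quad 3(k/n)^{D/2}+\eta\big).
\]
\end{lemma}
\begin{proof}
By John's theorem, $E$ has a Euclidean norm with $|f|\le\|f\|\le\sqrt n|f|$. We can therefore write $f(y)=\langle b(f),x(y)\rangle$ with $|b(f)|\le1$ for $f\in\ball(E)$ and $|x(y)|\le\sqrt n$. Append one coordinate to $b(f)$, and a zero to $x(y)$, so that $|b(f)|=1$.

Let $\sigma=\sqrt{n/k}\ge1$ and $a(y)=x(y)/\sigma$, so that $|a(y)|^2\le k$. With $\psi$ from Lemma \ref{lem:psi} and a standard Gaussian vector $z$, define
\[
\Lambda_y(z)=e^{\langle a(y),z\rangle-|a(y)|^2/2},\qquad
h_f(z)=\sigma\psi(\langle b(f),z\rangle).
\]
Then $|h_f|\le B$, $\E\Lambda_y=1$ and $\E\Lambda_y^2\le e^k$. Under the density $\Lambda_y$, the variable $\langle b(f),z\rangle$ is Gaussian with mean $f(y)/\sigma\in[-1,1]$ and variance one. Hence
\begin{equation}\label{eq:bias}
|\E\Lambda_yh_f-f(y)|\le3\sigma^{-D}.
\end{equation}

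We now pass to finitely many keys. Choose an $\eta/4$-net $F_0$ of $\ball(E)$. Choose also $Y_0\subset\cY$ whose evaluations form an $\eta/4$-net of all point evaluations in $E^*$. Both sets can be taken with at most $(9/\eta)^n$ elements. Rounding $f$ and $y$ to these nets changes $f(y)$ by at most $\eta/2$. It therefore suffices to achieve error $3\sigma^{-D}+\eta/2$ on $F_0\times Y_0$.

Put $\tau=\eta/(8B)$, $T=e^k/\tau$ and $\tilde\Lambda_y=\min(\Lambda_y,T)$. Then
\[
\E(\Lambda_y-\tilde\Lambda_y)\le\E\Lambda_y^2/T\le\tau .
\]
Let $\xi$ be any of the functions $\tilde\Lambda_y$ or $\tilde\Lambda_yh_f/B$, with $y\in Y_0$ and $f\in F_0$. It satisfies $|\xi|\le T$ and $\E\xi^2\le e^k$. For independent copies $z_1,\dots,z_N$ of $z$, Bernstein's inequality gives
\[
\Prob\Big(\Big|\frac1N\sum_i\xi(z_i)-\E\xi\Big|>\tau\Big)
\le2\exp\Big(-\frac{N\tau^2}{2e^k+\frac43T\tau}\Big)
\le2\exp\Big(-\frac{N\tau^2}{4e^k}\Big).
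\]
There are at most $2(9/\eta)^{2n}$ functions $\xi$. With
\[
N=\big\lceil4e^k\tau^{-2}\log\big(8(9/\eta)^{2n}\big)\big\rceil\le Ce^knB^2\eta^{-3},
\]
some choice of keys makes all these deviations at most $\tau$. Fix such a choice and set $\mu_i(y)=\tilde\Lambda_y(z_i)/N>0$. On $F_0\times Y_0$ we have
\[
\Big|\sum_i\mu_i(y)-1\Big|\le2\tau,\qquad
\Big|\sum_i\mu_i(y)h_f(z_i)-\E\Lambda_yh_f\Big|\le2\tau B .
\]
Take $\varphi_i=\mu_i/\sum_l\mu_l$ and $v_i(f)=h_f(z_i)$. Since $\sum_i|\varphi_i-\mu_i|\le2\tau$, the average $\langle\varphi(y),v(f)\rangle$ is within $4\tau B=\eta/2$ of $\E\Lambda_yh_f$. Together with \eqref{eq:bias}, this proves the lemma.
\end{proof}

\subsection{The Case $\alpha\le1/2$}

Write $\Gamma=\Gamma_\alpha(\eps)$. In \eqref{eq:dyadic} take $K=\cG(\cU)$ and $e_j=2A2^{-\alpha j}$, and let $J$ be minimal with $e_J\le\eps/2$. Then $2^J\asymp\eps^{-1/\alpha}$ and
\begin{equation}\label{eq:amplitude}
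e_j+e_{j-1}\le3e_j\le2\eps\,2^{(J-j)/2}\qquad(1\le j\le J).
\end{equation}
Fix $\theta$ and $m_0\ge0$ such that $(1+e_m)/(1-\theta)\le1+\delta/2$ for all $m\ge m_0$. Let $m\ge m_0$ be minimal with
\[
k:=2^m\ge C_1\Gamma^2/B^2,
\]
where $C_1$ is chosen below. By Lemma \ref{lem:linear}(i), the set $(1+e_m)\ball(V_m)$ is represented exactly with $e^{Ck}$ features and values at most $1+\delta/2$. If $m\ge J$, this already represents $K$ with error $e_m<\eps$.

Suppose that $m<J$. For $m<j\le J$ put $t_j=J-j+1$, and apply Lemma \ref{lem:gauss} to $E_j$ with the above $k$ and
\[
n=2^{j+1},\qquad D_j=\Big\lceil\frac{12t_j}{j-m}\Big\rceil,\qquad \eta_j=2^{-6t_j}.
\]
We combine the terms of \eqref{eq:dyadic} by Lemma \ref{lem:sum} and check the three parameters.

\emph{Error.} We have $(k/2^{j+1})^{D_j/2}\le2^{-6t_j}$. By \eqref{eq:amplitude}, the total error is at most
\[
\frac\eps2+8\eps\sum_{t\ge1}2^{(t-1)/2}2^{-6t}\le\frac{3\eps}4 .
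\]

\emph{Values.} The terms with $j>m$ contribute at most
\[
\frac C{\sqrt k}\sum_{j=m+1}^J2^{(1/2-\alpha)j}\Big(1+\sqrt{\frac{t_j}{j-m}}\Big).
\]
For $\alpha<1/2$, use $j-m\ge1$ and geometric decay in $t_j$ to bound the sum by $C2^{(1/2-\alpha)J}\asymp\Gamma$. For $\alpha=1/2$, the sum is at most $J+\sqrt J\sum_{l\le J}l^{-1/2}\le3J\asymp\Gamma$. The contribution is thus at most $C_2\Gamma/\sqrt k$, with $C_2$ independent of $m$ and $C_1$. Choose $C_1=(2(1+\delta)C_2/\delta)^2$. Since $B\ge1+\delta$, the total value bound is at most
\[
1+\frac\delta2+\frac{\delta B}{2(1+\delta)}\le B .
\]

\emph{Features.} Since $D_j\le12J$ and $\eta_j\ge2^{-6J}$, each term with $j>m$ uses at most $e^{k+CJ}$ features.

In both cases Lemma \ref{lem:cont} gives $\log N(\cG,\eps,B)\le C(k+J)$. As $k\le2^{m_0}+2C_1\Gamma^2/B^2$, this is \eqref{eq:slow}. \qed

\section{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{app:lower}

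\subsection{A Family of Output Sets}

Let $w_j=c_02^{-\alpha j}$, where $c_0=(1-2^{-\alpha})\min(1,2^{-\alpha}A)$. Given continuous functions $r_{j,l}:\cY\to[-1,1]$ for $j\ge0$ and $l\in[2^j]$, define
\begin{equation}\label{eq:hard}
K=\Big\{\sum_{j\ge0}w_j\zeta_jr_{j,l_j}:\ \zeta_j\in\{-1,0,1\},\ l_j\in[2^j]\Big\}.
\end{equation}
This set is bounded by $1$. It is compact, being a continuous image of a product of finite sets. If $2^i\le n<2^{i+1}$, the fewer than $n$ functions $r_{j,l}$ with $j<i$ span a space within $\sum_{j\ge i}w_j\le An^{-\alpha}$ of every element of $K$. Hence the identity on any compact subset of $K$ belongs to $\cW(\alpha)$.

For small $\eps$, let $J$ be maximal with $w_J\ge16\eps$. Then $w_J\asymp\eps$ and $2^J\asymp\eps^{-1/\alpha}$. For a set of scales $I\subset\{0,\dots,J\}$ containing $J$, put
\[
S_I=\Big\{\sum_{j\in I}w_j\zeta_jr_{j,l_j}:\zeta_j=\pm1,\ l_j\in[2^j]\Big\}\subset K,
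\qquad n=\sum_{j\in I}2^j,\qquad \gamma=\sum_{j\in I}w_j2^{j/2}.
\]
Let $r(y)\in\R^n$ collect the numbers $r_{j,l}(y)$ with $j\in I$. Let $W$ be the diagonal matrix with entry $w_j2^{-j/2}$ in coordinate $(j,l)$. Its trace is $\gamma$. Since $n<2^{J+1}$,
\begin{equation}\label{eq:gamma}
\gamma\ge w_J2^{J/2}\ge10\eps\sqrt n .
\end{equation}

\subsection{Reduction to Euclidean Polytopes}

\begin{lemma}\label{lem:euclid}
If $S_I$ has an $(N,B,\eps)$-representation with $N$ an integer, then there are $z_1,\dots,z_N\in\R^n$ with $|z_i|\le B$ and
\[
\dist\big(Wr(y),\conv\{z_1,\dots,z_N\}\big)\le\eps\qquad(y\in\cY).
\]
\end{lemma}
\begin{proof}
Choose all $\zeta_j\in\{\pm1\}$ and $l_j\in[2^j]$ independently and uniformly, and let $f\in S_I$ be the resulting function. The random variables $\chi_{j,l}=2^{j/2}\zeta_j\mathbf 1\{l_j=l\}$ are orthonormal, and $\E[f(y)\chi]=Wr(y)$. Set $z_i=\E[v_i(f)\chi]$. Bessel's inequality gives $|z_i|\le B$. Applied to $f(y)-\langle\varphi(y),v(f)\rangle$, it also gives $|Wr(y)-\sum_i\varphi_i(y)z_i|\le\eps$.
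\end{proof}

\begin{lemma}\label{lem:width}
Let $P$ be the convex hull of $N$ vectors $z_i\in\R^n$ of norm at most $B$, and let $\rho$ be uniform on $\{\pm1\}^n$. Then
\[
\sqrt n\,\E\dist(W\rho,P)\ge\gamma-B\sqrt{2\log N}.
\]
\end{lemma}
\begin{proof}
We have $\gamma=\langle W\rho,\rho\rangle\le\max_i\langle z_i,\rho\rangle+\sqrt n\dist(W\rho,P)$. Since $\E e^{t\langle z_i,\rho\rangle}\le e^{t^2B^2/2}$ for all $t$, the expected maximum is at most $B\sqrt{2\log N}$.
\end{proof}

\subsection{The Operator $\cG_\alpha$}

The cube $\cY$ contains a Cantor set, which we identify with the product of copies of $\{\pm1\}$ indexed by all pairs $(j,l)$. Extend the coordinate functions to continuous $r_{j,l}:\cY\to[-1,1]$ by Tietze's theorem. Let $\cG_\alpha$ be the identity on the resulting set $\cU=K$ in \eqref{eq:hard}. For every $I$, the vector $r(y)$ takes every value in $\{\pm1\}^n$. Write $N=N(\cG_\alpha,\eps,B)$.

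First take $I=\{J\}$, so that $n=2^J$ and $W\rho=w_J\rho/\sqrt n$. By Lemma \ref{lem:euclid}, all these vectors lie within $\eps$ of a subspace of dimension at most $N$. Since $\E\rho\rho^\top$ is the identity, their mean squared distance from it is at least $w_J^2(1-N/n)$. As $w_J\ge16\eps$, we obtain
\begin{equation}\label{eq:rank}
N\ge n/2\ge c\eps^{-1/\alpha}.
\end{equation}
This holds for every $\alpha$ and $B$, and it proves the reverse of \eqref{eq:fast}.

For $\alpha\le1/2$, take also $I=\{0,\dots,J\}$. Then $\gamma=c_0\sum_{j\le J}2^{(1/2-\alpha)j}\asymp\Gamma_\alpha(\eps)$. Lemmas \ref{lem:euclid} and \ref{lem:width}, together with \eqref{eq:gamma}, give
\[
B\sqrt{2\log N}\ge\gamma-\eps\sqrt n\ge\gamma/2 .
\]
Thus $\log N\ge c\,\Gamma_\alpha(\eps)^2/B^2$. Averaging this with the logarithm of \eqref{eq:rank} proves the reverse of \eqref{eq:slow}. \qed

\section{Proof of Proposition \ref{prop:growth}}\label{app:growth}

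For the upper bound, use \eqref{eq:linearrep} with $m=0$, $\theta=1/2$, $e_j=2A2^{-\alpha j}$, and $J$ minimal with $e_J<\eps$. The count is $O(2^J)=O(\eps^{-1/\alpha})$, and the value bound is $O(2^{(1/2-\alpha)J})=O(\Gamma_\alpha(\eps))$.

For the lower bound we return to the notation of Appendix \ref{app:lower}.

\begin{lemma}\label{lem:maurey}
Let $I=\{J\}$, suppose that $S_I$ has an $(N,B,\eps)$-representation with $N$ an integer, and put $s=\lceil64B^2/w_J^2\rceil$. There are $N$ vectors in $\R^n$ such that every $r(y)$ is within $\sqrt n/4$ of an average of $s$ of them, with repetitions allowed.
\end{lemma}
\begin{proof}
Take $z_i$ from Lemma \ref{lem:euclid}. Given a convex combination $z$ of these vectors, sample $s$ of them independently according to its weights. Their average has mean squared distance at most $B^2/s\le w_J^2/64$ from $z$. Hence $Wr(y)$ is within $\eps+w_J/8<w_J/4$ of some such average. Multiply all vectors by $\sqrt n/w_J$.
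\end{proof}

Apply the lemma to $\cG_\alpha$. There are at most $\binom{N+s-1}{s}\le(e(1+N/s))^s$ averages, and the balls of radius $\sqrt n/4$ around them cover $\{\pm1\}^n$. Two sign vectors in the same ball have inner product at least $7n/8$. By Hoeffding's inequality, each ball contains at most a fraction $e^{-n/4}$ of all sign vectors. With $t=s/n$ and $N\le\lambda\eps^{-1/\alpha}\le C\lambda n$, it follows that
\[
t\log\big(e(1+C\lambda/t)\big)\ge1/4 .
\]
For $t\le1$, the left side is at most $Ct\log\lambda+t\log(1/t)$. Hence $t\ge c/\log\lambda$ in all cases. Since $B\ge1\ge w_J$, we have $s\le65B^2/w_J^2$, and so
\[
B^2\ge c\,w_J^2n/\log\lambda\ge c\,\Gamma_\alpha(\eps)^2/\log\lambda .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:holder}}\label{app:holder}

\subsection{Upper Bounds}

For $0<t\le1$, let $\Pi_t$ be piecewise multilinear interpolation on a grid of $O(t^{-p})$ points whose cells have diameter at most $t^{1/\beta}$. This is a linear operator of norm one, and its nodal basis is a partition of unity. Every output $f$ satisfies $\|f-\Pi_tf\|\le t$, and its nodal values are bounded by $1$. Taking $t=\eps/2$ gives $N^*(\eps)\le C\eps^{-p}$. The upper bound for $\alpha>1/2$ is \eqref{eq:fast}.

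Now let $\alpha=1/2$ and $p>4$. Put $k=\frac{p-4}2\log(1/\eps)$, $L=\lfloor c_1\sqrt k\rfloor$ and $t=\eps2^L$, where $c_1>0$ is a small constant. The interpolants $\Pi_tf$ are represented exactly with $O(\eps^{-p}2^{-pL})$ features and values at most $1$.

The residuals $f-\Pi_tf$ have norm at most $t$ and widths at most $2An^{-1/2}$. Let $J$ be minimal with $4A2^{-J/2}\le\eps/2$. Decompose the residuals by \eqref{eq:dyadic}, with
\[
m=J-2L,\qquad V_m=\{0\},\qquad e_m=t,\qquad e_j=4A2^{-j/2}\quad(j>m).
\]
The first term vanishes. There remain $2L$ terms, with amplitudes at most $C2^{-j/2}\le C\eps2^L$. Apply Lemma \ref{lem:gauss} to each with this $k$, $n=2^{j+1}$, $D=1$ and $\eta=4^{-L}$. Since $L\asymp\sqrt J$, we have $(k/2^{j+1})^{1/2}\le\eta$ for small $\eps$.

The total error is at most $\eps/2+CL2^{-L}\eps<\eps$. The total value bound is at most $1+CL/\sqrt k$, which is at most $B$ if $c_1$ is small. The residuals use at most
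\[
CLe^k4^J4^{3L}=\eps^{-(p+4)/2-o(1)}
\]
features, which is negligible compared with $\eps^{-p}2^{-pL}$ because $p>4$. Lemmas \ref{lem:sum} and \ref{lem:cont} give the refined upper bound.

\subsection{Lower Bounds}

We use the notation of Appendix \ref{app:lower}. We also use Talagrand's convex concentration inequality \cite[Chapter 4]{ledoux}: if $F$ is convex and $1$-Lipschitz on a Euclidean space and $\rho$ is a uniform sign vector, then
\begin{equation}\label{eq:talagrand}
\Prob\big(|F(\rho)-\E F(\rho)|\ge t\big)\le Ce^{-ct^2}\qquad(t>0),
\end{equation}
with absolute constants.

Given $I$, put $\omega=\sum_{j\in I}w_j$. Choose $M\asymp\omega^{-p}$ points $y_a\in\cY$ at mutual distance at least $(2\omega)^{1/\beta}$. For any sign vectors $\rho^1,\dots,\rho^M\in\{\pm1\}^n$, prescribe $r(y_a)=\rho^a$. On these points each coordinate is $1/\omega$-Lipschitz for the metric $|y-y'|^\beta$. Extend it to $\cY$ with the same constant by McShane's theorem, and truncate it to $[-1,1]$. Set $r_{j,l}=0$ for $j\notin I$. The identity on $S_I$ then belongs to $\cH(\alpha,\beta)$. It remains to choose $I$ and the signs.

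\paragraph{The case $\alpha>1/2$.}
Take $I=\{J\}$. Since $1/\alpha<2<p$, we have $M\ge n=2^J$ for small $\eps$. Include the rows of an $n\times n$ Hadamard matrix among the $\rho^a$. The average of $\rho\rho^\top$ over these rows is the identity, so the proof of \eqref{eq:rank} applies and gives $N^*(\eps)\ge c\eps^{-1/\alpha}$.

\paragraph{The case $\alpha<1/2$.}
Take $I=\{J\}$, so that $M\asymp\eps^{-p}$ and $n\asymp\eps^{-1/\alpha}$. Let the $\rho^a$ be the rows of a uniformly random $M\times n$ sign matrix $X$. Suppose that $S_I$ has an $(N,B,\eps)$-representation with $N=\lfloor M/16\rfloor$. By Lemma \ref{lem:maurey}, $X$ is within Frobenius distance $\sqrt{Mn}/4$ of a subspace
\[
H_\Phi=\{\Phi Z:Z\in\R^{N\times n}\},
\]
where each row of $\Phi\in\R^{M\times N}$ is an average of $s\asymp\eps^{-2}$ standard basis vectors. There are at most $M^{sM}$ such matrices $\Phi$.

For fixed $\Phi$ we have $\dim H_\Phi\le Mn/16$. The orthogonal projection of $X$ onto $H_\Phi$ therefore has expected norm at most $\sqrt{Mn}/4$. The distance condition forces this norm to be at least $3\sqrt{Mn}/4$, which by \eqref{eq:talagrand} has probability at most $Ce^{-cMn}$. The probability that some $\Phi$ works is thus at most
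\[
C\exp\big(M(s\log M-cn)\big).
\]
Since $1/\alpha>2$, we have $s\log M=o(n)$, and this probability is below one for small $\eps$. Hence $N^*(\eps)>M/16\ge c\eps^{-p}$.

\paragraph{The case $\alpha=1/2$.}
Take $I=\{J-L,\dots,J\}$ with $L=\lceil C_3\sqrt J\rceil$, which is at most $J$ for small $\eps$. Then
\[
\gamma=c_0(L+1),\qquad n\asymp2^J\asymp\eps^{-2},\qquad
M\asymp\eps^{-p}2^{-pL/2},\qquad \|W\|_{\mathrm{op}}=c_02^{L-J}.
\]
We have $\log M\le CJ$ with $C$ independent of $C_3$. Choose $C_3$ so that $B\sqrt{2\log M}\le\gamma/2$.

Let $P$ be the convex hull of $N\le M$ fixed vectors of norm at most $B$. Lemma \ref{lem:width} and \eqref{eq:gamma} give $\E\dist(W\rho,P)\ge5\eps$. The function $\rho\mapsto\dist(W\rho,P)$ is convex and $\|W\|_{\mathrm{op}}$-Lipschitz. By \eqref{eq:talagrand},
\[
\Prob\big(\dist(W\rho,P)\le2\eps\big)\le C\exp(-c\eps^24^{J-L})\le\exp(-c_2n4^{-L})
\]
for small $\eps$, because $n4^{-L}\to\infty$.

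Choose the $\rho^a$ independently and uniformly. Fix an $\eps$-net of the ball of radius $B$ in $\R^n$, contained in that ball, with at most $(3B/\eps)^n$ points. If $S_I$ has an $(N,B,\eps)$-representation, round the vectors of Lemma \ref{lem:euclid} to this net. All $M$ points $W\rho^a$ are then within $2\eps$ of the convex hull of $N$ net points. This event has probability at most
\[
(3B/\eps)^{nN}\exp(-c_2Mn4^{-L}),
\]
which is below one for $N=\lfloor cM4^{-L}/J\rfloor$ with $c$ small. Consequently,
\[
N^*(\eps)\ge cM4^{-L}/J\ge\eps^{-p}e^{-C\sqrt{\log(1/\eps)}} .
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:loca}}\label{app:loca}

Every model \eqref{eq:loca} has continuous weights in $\Delta^N$, so it needs at least $N(\cG,\eps,B)$ features.

For the converse, we first check that $T_\kappa$ has dense range in $C(\cY)$; compare \cite[Proposition 4.1]{loca}. Suppose that a finite signed measure $\nu$ annihilates the range. By Fubini's theorem, the continuous function $y'\mapsto\int\kappa(y,y')\,d\nu(y)$ vanishes almost everywhere. By the assumption on $\cY$ it vanishes everywhere, and universality gives $\nu=0$. The range is therefore dense. Since $T_\kappa$ is bounded, it maps the available scores to a dense subset of $C(\cY,\R^N)$.

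Now take $\varphi$ and $v$ attaining $N=N(\cG,\eps,B)$. Since $v$ is bounded, we may assume $B<\infty$. For small $t>0$, the positive weights $\varphi_i^t=(1-t)\varphi_i+t/N$ and the values $(1-t)v$ still have error below $\eps$. Approximate $(\log\varphi_i^t)_i$ uniformly by $T_\kappa g$, so that $\softmax(T_\kappa g)$ approximates $\varphi^t$ uniformly. Approximate $(1-t)v$ uniformly by an available encoder, with error less than $tB$ in each coordinate. If both approximations are close enough, the resulting model has $N$ features, values bounded by $B$, and error below $\eps$. \qed

\end{document}
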